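# Dimension-free vertex hunting in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ points of a $K$-vertex simplex in $\mathbb R^d$ are observed under $N(0,\sigma^2I_d)$ noise. At least $m$ of them sit at each vertex, and the rest are arbitrary. Pseudo-point successive projection has an error bound of order $\sigma\sqrt{\log n}$, but only for $K\ll\log n$. When $K$ is a power of $n$, the known polynomial-time guarantees lose a power of $n$. We remove this loss. If $n\ge (dn/m)^{C}$, a polynomial-time algorithm produces pseudo-points with error $O(\sigma\sqrt{\log(n/m)})$, for any number of vertices and any shape. The resulting vertex estimates attain the minimax rate, including its dependence on the aspect ratio, when $m=n^{1-c_0}$ for a small constant $c_0$.

The main tool is a denoiser for an arbitrary Gaussian location mixture. It locates any atom of mass $\alpha$ to within $O(\sigma\sqrt{\log(1/\alpha)})$ using $\mathrm{poly}(d,1/\alpha)$ samples and time. In particular, it clusters $K$ spherical Gaussians in polynomial time at the optimal separation $O(\sigma\sqrt{\log K})$, with no restriction on the spread of the means.

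## 1 Introduction

Consider observations
$$X_i=r_i+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,\sigma^2I_d),\qquad 1\le i\le n, \tag{1}$$
where the unknown, non-random points $r_i$ lie in $\mathcal S=\mathrm{conv}(v_1,\dots,v_K)$, with $2\le K\le n$. Vertex hunting (VH) asks for estimates of $v_1,\dots,v_K$. It is a basic step in hyperspectral unmixing, archetypal analysis, network membership estimation and topic modeling. Usually $\mathcal S$ is a simplex, but our upper bounds hold for any polytope. We assume, for some $m\le n/2$ and $\rho\ge0$, that
$$\#\{i:\|r_i-v_k\|\le\rho\}\ge m,\qquad 1\le k\le K. \tag{2}$$
For $\rho=0$, this says that each vertex has $m$ *pure* points. The other points may lie anywhere in $\mathcal S$.

The successive projection algorithm (SPA) of Araújo et al. (2001) returns $K$ of the observations, so it inherits their noise. Even after projection onto the hyperplane of the simplex, this noise has length about $\sigma\sqrt K$. Jin, Ke, Moryoussef, Tang and Wang (2024) proposed pp-SPA, which first replaces each projected observation by a *pseudo-point*, the average of its Euclidean neighbors. Their theory requires $K=o(\log n/\log\log n)$.

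Euclidean neighborhoods lose their value for large $K$. Squared distances between projected observations fluctuate by about $\sigma^2\sqrt K$, which hides every feature much smaller than $\sigma K^{1/4}$. The information is still in the data: for $m\ge d$, every average of $m$ noise vectors has length $O(\sigma\sqrt{\log(n/m)})$. However, there are $\binom nm$ averages to search. The question is whether this dimension-free accuracy can be reached in polynomial time.

**Our contributions.** We show that it can, once $n$ exceeds a fixed power of $dn/m$.

1. We give a polynomial-time denoiser for arbitrary Gaussian location mixtures (Theorem 1). The mixing distribution need not be discrete, bounded or low-dimensional.
2. We obtain pseudo-points with error $O(\rho+\sigma\sqrt{\log(n/m)})$, with no condition on the geometry of $\mathcal S$ (Theorem 2). If $\mathcal S$ has aspect ratio $\kappa$, the vertices are recovered within $\kappa$ times this error (Theorem 3).
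3. We prove a matching lower bound when $n/m$ is a power of $n$ (Theorem 4).

**Related literature.** Arora et al. (2012) and Gillis and Vavasis (2014) bound the VH error in terms of $\max_i\|\epsilon_i\|$. Barbarino and Gillis (2024) study the tightness of such bounds for SPA. They also give a counterexample to the non-asymptotic SPA bound of Jin et al. (2024), which we do not use.

Subset smoothing (Bhattacharyya and Kannan, 2020; Bhattacharyya, Kannan and Kumar, 2023) allows general noise, but its guarantees are of order $\sigma\sqrt{n/m}$ or larger. Brunel, Klusowski and Yang (2021) and Saberi et al. (2025) treat uniformly distributed $r_i$, in time exponential in the dimension.

If all points are pure, (1) is a spherical Gaussian mixture. With polynomially many samples, separation of order $\sigma\sqrt{\log K}$ is then necessary and sufficient (Regev and Vijayaraghavan, 2017). It was reached in quasi-polynomial time by Hopkins and Li (2018), Kothari, Steinhardt and Steurer (2018), and Diakonikolas, Kane and Stewart (2018). The last two papers also give list-decoding algorithms, which apply to VH by treating the mixed points as outliers. For arbitrary outliers, the last paper shows that the quasi-polynomial cost is unavoidable in the statistical query model. We escape this barrier because the mixed points also carry Gaussian noise.

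The closest works are Liu and Li (2022) and Diakonikolas and Kane (2024). The first clusters finite mixtures in polynomial time at separation $\sigma(\log K)^{1/2+c}$. The second reaches $\sigma\sqrt{\log K}$ under a restriction on the spread of the means. Both rely on the moment tensors having rank at most $K$, which fails when there are mixed points. Diakonikolas, Iakovidis, Kane and Pittas (2025) allow an arbitrary mixing distribution, but need an atom of mass above $1/2$.

We take from Liu and Li the ideas of testing differences of observations and of compressing tensors by iterated projection. The new ingredient is a filter between consecutive projections. It makes the moment matrices *approximately* low-rank for every mixing distribution.

Throughout, $C,C_0,C_1$ are universal constants. Running times count operations on real numbers, with Gaussian sampling, eigendecomposition and convex quadratic programming treated as polynomial-time primitives.

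## 2 A new pseudo-point algorithm

Let $\mu$ be a probability distribution on $\mathbb R^d$. A *draw* is $X=\theta+\epsilon$, where $\theta\sim\mu$ and $\epsilon\sim N(0,\sigma^2I_d)$ are independent. Fix $\alpha\in(0,1/2]$ and $\rho\ge0$. Let $A=2^L$ be the smallest power of two with $2^{-A}\le\alpha^2/1000$, and set
$$\delta=2^{-A},\qquad J=20A,\qquad D=4\delta^{-28},\qquad T=2^9,\qquad \tau^2=2J\sigma^2+4\rho^2. \tag{3}$$
Then $16\le A\le C\log(1/\alpha)$ and $\delta\ge\alpha^{24}$. After dividing the data by $\tau$, we may assume that $\tau=1$ and $\rho\le1/2$. After adding independent noise, we may also assume that the noise variance is exactly $1/(2J)$.

The first step is *splitting*. Given $X$, generate independent $\xi_1,\dots,\xi_J\sim N(0,I_d)$ and put
$$X^{(j)}=X+(\xi_j-\bar\xi)/\sqrt2 .$$
A covariance calculation shows that, given $\theta$, these copies are iid $N(\theta,I_d/2)$. This is a standard device (see, e.g., Neufeld et al., 2024). For a *pair* of independent draws $X,\tilde X$, the differences $Z_j=X^{(j)}-\tilde X^{(j)}$ are iid $N(z,I_d)$ given $z=\theta-\tilde\theta$.

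The second step builds *features*. For each level $0\le\ell\le L$, write $a=2^\ell$. We learn a matrix $U_\ell$ with at most $D$ orthonormal columns, and define
$$Q_0=I_d,\qquad P_\ell=U_\ell'Q_\ell,\qquad Q_{\ell+1}=P_\ell\otimes P_\ell,\qquad g_\ell(z)=Q_\ell z^{\otimes a}.$$
Both $P_\ell$ and $Q_\ell$ have orthonormal rows. A block of $2a$ differences gives the level-$\ell$ feature
$$H=(Q_\ell\otimes Q_\ell)(Z_1\otimes\cdots\otimes Z_{2a}),\qquad \mathbb E[H\mid z]=g_\ell(z)\otimes g_\ell(z). \tag{4}$$
Its dimension is at most $p=(d+D^2)^2$. It is computed along a binary tree, applying $U_j'$ at height $j<\ell$, so no larger tensor is ever formed.

**Algorithm 1 (Learning a kernel).** For $\ell=0,\dots,L$, do the following with fresh pairs.

- *Step 1 (Filter).* Apply Lemma 2 below to the level-$\ell$ feature, with $\varepsilon=\delta^4$ and failure probability $\delta^2$. Call the output $W_\ell$.
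- *Step 2 (Projection).* For each of $p\delta^{-30}$ pairs, form features $H_1,\dots,H_6$ from disjoint blocks. Average the vectors $\exp(-\sum_{b=1}^5H_b'W_\ell H_b)\,H_6$. Reshape the average into a square matrix and symmetrize it to get $\widehat M_\ell$. Let $U_\ell$ contain the eigenvectors for its $D$ largest eigenvalues, or all eigenvectors if there are fewer than $D$.

The output is the randomized kernel
$$\Omega(X,\tilde X)=\exp\Big(-\sum_{\ell=0}^L\sum_{b=1}^5H_{\ell b}'W_\ell H_{\ell b}\Big),$$
where the $H_{\ell b}$ are level-$\ell$ features from disjoint blocks. These blocks use $J-10$ differences in total, so the last copy is unused.

**Algorithm 2 (The pseudo-point of a draw $X_0$).** Split $X_0$ once. Take $d^2\delta^{-3}$ fresh draws $X$, and retain each with probability $\Omega(X,X_0)$. Apply Lemma 3 below, with $s=2T$, to the last copies $X^{(J)}$ of the first $d^2\delta^{-2}$ retained draws. Return the result, in the original units, as $X_0^*$. If too few draws are retained, return $X_0$.

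For model (1), a draw is an observation with a uniformly random index.

**Algorithm 3 (Vertex hunting).** The input is $X_1,\dots,X_n$ and $(\sigma,m,\rho)$. Step 3 also uses tuning parameters $(\beta,\kappa)$. Put $\alpha=m/n$.

- *Step 1 (Denoise).* Run Algorithms 1 and 2 independently $\lceil4\alpha^{-1}\log n\rceil$ times, each time with a new draw $X_0$.
- *Step 2 (Projection).* Project each output onto
$$\mathcal P=\Big\{\sum_i\lambda_iX_i:\ 0\le\lambda_i\le1/m,\ \sum_i\lambda_i=1\Big\}.$$
Let $\mathcal Y$ be the set of projected points.
- *Step 3 (VH).* Call $y\in\mathcal Y$ *exposed* if its distance from $\mathrm{conv}\{\tilde y\in\mathcal Y:\|\tilde y-y\|>8\kappa\beta\}$ exceeds $2\beta$. Output a maximal set of exposed points with pairwise distances above $18\kappa\beta$.

**Remark 1.** The set $\mathcal P$ is the smoothed polytope of Bhattacharyya and Kannan (2020). Step 3 is a Euclidean version of the robust-loner rule of Arora et al. (2012). Any VH method for bounded noise can replace it.

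**Remark 2.** The points retained by Algorithm 2 need not be close to the target. We show only that, apart from a small fraction, they have bounded second moment about the target *in each direction*. This is enough to make their robust average accurate.

## 3 A dimension-free bound for denoising

**Theorem 1.** *Let $\mu$ be any distribution on $\mathbb R^d$, let $\alpha\in(0,1/2]$, and let $\rho\ge0$. Algorithms 1 and 2 use at most $(d/\alpha)^C$ draws and operations. Let $X_0$ be an independent draw with latent point $\theta_0$. For every closed ball $\mathcal B=B(v,\rho)$ with $\mu(\mathcal B)\ge\alpha$,*
$$\mathbb P\Big(\|X_0^*-v\|\le C\big(\rho+\sigma\sqrt{\log(1/\alpha)}\big)\ \Big|\ \theta_0\in\mathcal B\Big)\ge1-\alpha .$$

The theorem rests on two properties of the learned kernel. Fix the output of Algorithm 1, and let $w(z)$ be the expectation of $\Omega(X,\tilde X)$ when $\theta-\tilde\theta=z$.

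**Proposition 1.** *With probability at least $1-\delta$ over Algorithm 1, the following hold in the units $\tau=1$.*

*(a) $w(z)\ge1-\delta$ whenever $\|z\|\le1$.*

*(b) Let $z=\theta-\tilde\theta$ with $\theta,\tilde\theta$ iid from $\mu$. For every unit vector $u$,*
$$\mathbb E\big[w(z)\,(u'z)^2\,1\{|u'z|>T\}\big]\le\delta^4 .$$

The idea is as follows. The filter bounds the second moment of the feature $H$ in every direction, at almost no cost to pairs with $\|z\|\le1$. It therefore bounds the length of the mean feature. By (4), this length is the *Frobenius norm* of the second moment matrix of $g_\ell(z)$. A matrix of bounded Frobenius norm has few large eigenvalues, whatever its dimension. So $g_\ell$ can be compressed, and its degree can be doubled again. At degree $A\asymp\log(1/\alpha)$, any direction with a noticeable tail becomes visible to the filter.

**Corollary 1.** *Suppose that $\mu$ is supported on a union of $K$ balls of radius $\rho$, and let $\varepsilon\in(0,1)$. With $\mathrm{poly}(d,K,1/\varepsilon)$ draws and operations,*
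$$\mathbb P\Big(\|X_0^*-\theta_0\|\le C\big(\rho+\sigma\sqrt{\log(2K/\varepsilon)}\big)\Big)\ge1-\varepsilon .$$
*In particular, consider a mixture of $K$ Gaussians with covariance $\sigma^2I_d$ and arbitrary weights, whose means are at least $\Delta=5C\sigma\sqrt{\log(2K/\varepsilon)}$ apart. With probability at least $1-2\varepsilon$, two draws come from the same component exactly when their pseudo-points are within $\Delta/2$.*

## 4 The bound for vertex hunting and its optimality

Table 1 compares the available guarantees.

**Table 1.** Orders of the error bounds for well-conditioned simplices with $\rho=0$, each under its own signal-strength condition.

| Method | Error bound | Restriction |
|---|---|---|
| SPA after projection | $\sigma\sqrt{K+\log n}$ | accurate projection |
| pp-SPA, $m=n^{1-c_0}$ | $\sigma\sqrt{\log n}$ | $K=o(\log n/\log\log n)$, $d=o(\sqrt n)$ |
| Subset smoothing | $\mathrm{poly}(K)\,\sigma\sqrt{n/m}$ | $d\le n$ |
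| List decoding with $t$ moments | $C_t\,\sigma(n/m)^{1/t}$ | time and samples $(dn/m)^{O(t)}$ |
| Algorithm 3 | $\sigma\sqrt{\log(n/m)}$ | $n\ge(dn/m)^{C_0}$ |

### 4.1 Preliminary results

The first lemma transfers bounds from noisy features to latent ones. It is important that the exponent $5$ does not grow with the degree $b$.

**Lemma 1.** *Let $Z_1,\dots,Z_b$ be iid $N(z,I_d)$. Let $f$ be a real multilinear form in $(Z_1,\dots,Z_b)$, and let $\phi$ be a $[0,1]$-valued function of them. Then*
$$(\mathbb E\phi)^5\,\mathbb Ef^2\le81^b\,\mathbb E[\phi f^2].$$

The second lemma is a soft form of outlier removal (compare Dunagan and Vempala, 2004).

**Lemma 2.** *Let $H$ be any random vector in $\mathbb R^p$, and let $\varepsilon,\eta\in(0,1)$. With $\mathrm{poly}(p,1/\varepsilon,1/\eta)$ samples and operations, one can compute $W\succeq0$ with $\mathrm{tr}\,W\le\varepsilon$ such that, with probability at least $1-\eta$,*
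$$\mathbb E\big[HH'e^{-H'WH}\big]\preceq(5/\varepsilon)I_p .$$

The third is the usual filter for robust mean estimation (Diakonikolas et al., 2017; Steinhardt, Charikar and Valiant, 2018).

**Lemma 3.** *Given $y_1,\dots,y_N\in\mathbb R^d$ and $s>0$, one can compute $\hat v$ in polynomial time with the following property. If $|I|\ge0.95N$ and $N^{-1}\sum_{i\in I}(y_i-v)(y_i-v)'\preceq s^2I_d$ for some $I$ and $v$, then $\|\hat v-v\|\le3s$.*

### 4.2 Conditions and main theorems

For a sufficiently large $C_0$, we assume
$$n\ge(dn/m)^{C_0}. \tag{5}$$
This holds if $d\le n^c$ and $m\ge n^{1-c}$ with $c=1/(2C_0)$, so $K$ may be a power of $n$. Some polynomial lower bound on $m$ is needed: if $n=Km$ and all points are pure, the error is of order at least $\sigma\sqrt{d/m}$ even when the labels are known. For a sufficiently large $C_1$, set
$$\beta=C_1\big(\rho+\sigma\sqrt{\log(n/m)}\big).$$

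**Theorem 2.** *Assume (1), (2) and (5). Steps 1 and 2 of Algorithm 3 run in time polynomial in $n$. With probability at least $1-n^{-1/3}$,*
$$\max\Big\{\max_{y\in\mathcal Y}\mathrm{Dist}(y,\mathcal S),\ \ \max_k\min_{y\in\mathcal Y}\|y-v_k\|\Big\}\le\beta .$$

The left side corresponds to the quantity $\beta_{\rm new}$ that Jin et al. (2024) use to measure the quality of pseudo-points. To pass to vertex estimates, suppose that
$$\min_k\mathrm{Dist}\big(v_k,\mathrm{conv}\{v_l:l\ne k\}\big)\ge\omega,\qquad \mathrm{diam}(\mathcal S)\le\kappa\omega. \tag{6}$$

**Theorem 3.** *Assume also (6) and $\omega>36\kappa\beta$. With probability at least $1-n^{-1/3}$, Algorithm 3 outputs exactly $K$ points in polynomial time, and after relabeling,*
$$\max_k\|\hat v_k-v_k\|\le9\kappa\beta .$$

**Theorem 4.** *For each $c_0\in(0,1)$, there is $c>0$ such that the following holds for all large $n$. Let $m\le n^{1-c_0}$, $3\le K\le\min\{d+1,\,n/(2m)\}$, $\kappa\ge4$ and $\omega>0$. For every estimator, there are a simplex satisfying (6) and points $r_i$ satisfying (2) with $\rho=0$ such that, with probability at least $1/3$, every relabeling has*
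$$\max_k\|\hat v_k-v_k\|\ge c\,\kappa\min\{\omega,\ \sigma\sqrt{\log n}\}.$$

Take $m=\lfloor n^{1-c_0}\rfloor$ and $d\le n^{c_0}$ with $c_0$ small, and let $\omega\ge C\kappa\sigma\sqrt{\log n}$. For $K$ and $\kappa$ as in Theorem 4, the minimax rate is then $\kappa\sigma\sqrt{\log n}$, and it is attained in polynomial time. For bounded $\kappa$, the requirement on $\omega$ is also of the optimal order: below it, the error is a constant fraction of the diameter.

## 5 Discussion

Under (5), the number of vertices and the dimension have no effect on the accuracy of efficient vertex hunting beyond their effect on $\log(n/m)$.

Three limitations remain. The exponent $C_0$ is large, so the algorithm is not a practical substitute for pp-SPA when $K$ is small. Theorem 4 does not cover $m=n^{1-o(1)}$, and we do not claim optimality there. Finally, the splitting step requires Gaussian noise of known variance. A similar guarantee for the Bernoulli and multinomial noise of network and text data would be valuable.

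## Appendix A. Proofs of the preliminary lemmas

### A.1 Proof of Lemma 1

Let $\zeta\sim N(0,1)$ have density $\varphi$. We first check that, for all real $t$,
$$\mathbb E|\zeta+t|^{-1/2}\le3(1+t^2)^{-1/4}. \tag{A.1}$$
By symmetry and unimodality, the left side is at most $\mathbb E|\zeta|^{-1/2}<1.8$. This settles $|t|\le2$. For $|t|>2$, splitting at $|\zeta+t|=|t|/2$ gives the bound
$$\sqrt{2/|t|}+2\sqrt{2|t|}\,\varphi(t/2)\le2.8\,|t|^{-1/2},$$
which implies (A.1).

Now let $B$ be a nonzero matrix and $Z\sim N(z,I_d)$. By the singular value decomposition, $\|BZ\|^2/\mathbb E\|BZ\|^2$ is a convex combination of variables of the form $(\zeta+t)^2/(1+t^2)$. Since $x\mapsto x^{-1/4}$ is convex, (A.1) gives
$$\mathbb E\|BZ\|^{-1/2}\le3\,(\mathbb E\|BZ\|^2)^{-1/4}. \tag{A.2}$$

We may assume $f\ne0$. Put $F_j=\mathbb E[f^2\mid Z_1,\dots,Z_j]$. Given $Z_1,\dots,Z_{j-1}$, this is a nonnegative quadratic form in $Z_j$ with mean $F_{j-1}$. Applying (A.2) $b$ times yields $\mathbb E|f|^{-1/2}\le3^b(\mathbb Ef^2)^{-1/4}$. By Hölder's inequality and $\phi\le1$,
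$$\mathbb E\phi\le(\mathbb E[\phi f^2])^{1/5}\,(\mathbb E|f|^{-1/2})^{4/5}.$$
Raising this to the fifth power proves the lemma. ∎

### A.2 Proof of Lemma 2

Write $S(W)=\mathbb E[HH'e^{-H'WH}]$ and $\Phi(W)=\mathbb Ee^{-H'WH}\in[0,1]$. Start from $W=\gamma I_p$, where $\gamma=\varepsilon/(2p)$. In each round, estimate $S(W)$ by an average over fresh samples. Stop if the top eigenvalue of the estimate is at most $2/\varepsilon+2$. Otherwise, add $\gamma^2yy'$ to $W$, where $y$ is a top unit eigenvector. Allow at most $\varepsilon/(2\gamma^2)$ updates, so that $\mathrm{tr}\,W\le\varepsilon$.

Since $W\succeq\gamma I_p$, each summand has Frobenius norm at most $1/\gamma$. By Chebyshev's inequality, polynomially many samples make all estimates accurate to within $1$ in Frobenius norm, with probability at least $1-\eta$. Assume this event.

At each update, $y'S(W)y>2/\varepsilon+1$. Using $1-e^{-x}\ge x-x^2/2$ and $x^2e^{-\gamma x}\le\gamma^{-2}$ for $x\ge0$, the update lowers $\Phi$ by at least
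$$\gamma^2y'S(W)y-\tfrac12\gamma^4\,\mathbb E\big[\|H\|^4e^{-\gamma\|H\|^2}\big]>2\gamma^2/\varepsilon .$$
Hence the stopping rule is met within the allowed number of updates. At that point, $\|S(W)\|\le2/\varepsilon+3\le5/\varepsilon$. ∎

### A.3 Proof of Lemma 3

Start with weights $\lambda_i=1/N$. Let $\bar y$ be the weighted mean, and let $(\nu,u)$ be the top eigenpair of $\sum_i\lambda_i(y_i-\bar y)(y_i-\bar y)'$. If $\nu\le25s^2$, output $\bar y$. Otherwise, put $t_i=(u'(y_i-\bar y))^2$ and multiply each positive $\lambda_i$ by $1-t_i/\max_{j:\lambda_j>0}t_j$. Each round sets a weight to zero, so there are at most $N$ rounds. If no weight is left, output $0$.

We show by induction that $I$ never loses more weight than its complement. This invariant gives $\lambda(I)\ge0.9$ and $\lambda(I^c)\le0.05$. Since
$$\lambda(I)(\bar y-v)=\sum_{i\in I}\lambda_i(y_i-v)+\sum_{i\notin I}\lambda_i(y_i-\bar y),$$
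the Cauchy–Schwarz inequality gives $0.9\|\bar y-v\|\le s+\sqrt{0.05\nu}$.

If $\nu\le25s^2$, it follows that $\|\bar y-v\|\le3s$. Otherwise, $\|\bar y-v\|\le0.48\sqrt\nu$, and
$$\sum_{i\in I}\lambda_it_i\le(s+\|\bar y-v\|)^2<\nu/2=\tfrac12\sum_i\lambda_it_i .$$
So the update preserves the invariant. ∎

## Appendix B. Analysis of the denoising algorithm

We work in the units $\tau=1$.

### B.1 Proof of Proposition 1

For a level-$\ell$ feature $H$, define
$$w_\ell(z)=\big(\mathbb E[e^{-H'W_\ell H}\mid z]\big)^5 .$$
The blocks are independent given $z$, so $w=\prod_\ell w_\ell$. In particular, $w\le w_\ell$ for each $\ell$.

**Step 1: Close pairs are retained.** If $\|z\|\le1$, then
$$\mathbb E[HH'\mid z]=(Q_\ell\otimes Q_\ell)(I_d+zz')^{\otimes2a}(Q_\ell\otimes Q_\ell)'\preceq4^aI\preceq\delta^{-2}I .$$
Since $\mathrm{tr}\,W_\ell\le\delta^4$ and $1-e^{-x}\le x$, we get $1-w(z)\le5(L+1)\delta^2\le\delta$. This proves (a).

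**Step 2: The filter makes compression possible.** Condition on the earlier levels, and suppose that Lemma 2 succeeds at level $\ell$. For a unit vector $y$, the function $y'H$ is multilinear in $2a$ differences. Apply Lemma 1 given $z$, with $\phi=e^{-H'W_\ell H}$, and then average over $z$. This gives
$$\mathbb E\Big[w_\ell(z)\,\mathbb E[(y'H)^2\mid z]\Big]\le81^{2A}\cdot5\delta^{-4}\le\delta^{-18}. \tag{B.1}$$

Define $M_\ell=\mathbb E[w_\ell(z)g_\ell(z)g_\ell(z)']$. By (4), its vectorization is $\mathbb E\big[w_\ell(z)\,\mathbb E[H\mid z]\big]$. The Cauchy–Schwarz inequality and (B.1) bound the inner product of this vector with every unit vector by $\delta^{-9}$. Therefore
$$\|M_\ell\|_F\le\delta^{-9}. \tag{B.2}$$

Each summand in Step 2 of Algorithm 1 has mean $\mathrm{vec}(M_\ell)$, because its six blocks are independent given $z$. By (B.1), its expected squared norm is at most $p\delta^{-18}$. Chebyshev's inequality gives $\|\widehat M_\ell-M_\ell\|_F\le\delta^5$ with probability at least $1-\delta^2$.

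On this event, every discarded eigenvalue of $\widehat M_\ell$ is at most $\|\widehat M_\ell\|_F/\sqrt D\le\delta^5$. Hence
$$x'M_\ell x\le2\delta^5\|x\|^2\qquad\text{whenever }U_\ell'x=0. \tag{B.3}$$
So (B.2) and (B.3) hold at all levels, with probability at least $1-2(L+1)\delta^2\ge1-\delta$.

**Step 3: Compression preserves directional tails.** Assume this event, and let $u$ be any unit vector. Define
$$s_\ell=g_\ell(u)'U_\ell U_\ell'\,g_\ell(z),\qquad \Delta_\ell=g_\ell(u)'(I-U_\ell U_\ell')\,g_\ell(z).$$
Since $\|g_\ell(u)\|\le1$ and $w\le w_\ell$, (B.2) and (B.3) give
$$\mathbb E[w\,s_L^2]\le\delta^{-9},\qquad \mathbb E[w\,\Delta_\ell^2]\le2\delta^5. \tag{B.4}$$
The identity $g_\ell=(U_{\ell-1}'g_{\ell-1})^{\otimes2}$ gives the recursion
$$s_0=u'z-\Delta_0,\qquad s_\ell=s_{\ell-1}^2-\Delta_\ell .$$

Let $t=|u'z|>T$, and suppose that $|\Delta_\ell|\le t/3$ for all $\ell$. We claim that $\frac34|s_\ell|\ge(t/2)^{2^\ell}$. This holds for $\ell=0$. If it holds for $\ell-1$, then $s_{\ell-1}^2/4\ge t^2/9\ge t/3$. So $\frac34s_\ell\ge(\frac34s_{\ell-1})^2$, and the claim follows. In particular,
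$$s_L^2\ge(t/2)^{2A}\ge(t^2/4)(T/2)^{2A-2}=2^{-18}\delta^{-16}t^2 .$$

If instead $|\Delta_\ell|>t/3$ for some $\ell$, then $t^2<9\Delta_\ell^2$. So, for every $z$,
$$(u'z)^2\,1\{|u'z|>T\}\le9\sum_{\ell=0}^L\Delta_\ell^2+2^{18}\delta^{16}s_L^2 .$$
Multiply by $w(z)$ and apply (B.4). The expectation is at most $18(L+1)\delta^5+2^{18}\delta^7\le\delta^4$, since $A\ge16$. This proves (b). ∎

### B.2 Proof of Theorem 1

All dimensions and sample sizes are polynomial in $d$ and $1/\delta$, and $1/\delta\le\alpha^{-24}$. This gives the complexity bound.

Fix a kernel satisfying Proposition 1, and condition on $\theta_0\in\mathcal B$. Let $\Xi$ denote $\theta_0$ together with the copies of $X_0$. Let $q(\theta,\Xi)$ be the probability that a fresh draw with latent point $\theta$ is retained. Define
$$\bar q(\theta)=\mathbb E_\Xi\,q(\theta,\Xi)=\mathbb E[w(\theta-\theta_0)\mid\theta_0\in\mathcal B],\qquad G=\{\theta:\bar q(\theta)>\delta\}.$$
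The set $G$ does not depend on $\Xi$. This will let us control all directions at once, including those that depend on the noise in $X_0$.

Let $u$ be a unit vector. If $|u'(\theta-v)|>T+1$ and $\theta_0\in\mathcal B$, then $|u'(\theta-\theta_0)|$ exceeds both $T$ and $|u'(\theta-v)|/2$. Using $1_G\le\bar q/\delta$, $\mu(\mathcal B)\ge\alpha$ and Proposition 1(b),
$$\int_G(u'(\theta-v))^2\,1\{|u'(\theta-v)|>T+1\}\,d\mu(\theta)\le\frac{4\delta^4}{\delta\alpha}\le\delta. \tag{B.5}$$

By Proposition 1(a) and the definition of $G$,
$$\mathbb E_\Xi\Big[\int_{\mathcal B}(1-q)\,d\mu+\int_{G^c}q\,d\mu\Big]\le2\delta .$$
By Markov's inequality, the bracket is at most $\alpha/100$, except with probability $200\delta/\alpha\le\alpha/5$. Fix such a $\Xi$. A fresh draw is then retained with probability at least $0.99\alpha$. A retained draw has $\theta\notin G$ with probability at most $1/99$.

Let $Y$ be the last copy of a retained draw. Given $\theta$, it is independent of the decision to retain, so its law is still $N(\theta,I_d/2)$. By (B.5) and $q\le1$, for every unit vector $u$,
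$$\mathbb E\big[1_G(\theta)(u'(Y-v))^2\mid\text{retained}\big]\le\tfrac12+(T+1)^2+\frac{\delta}{0.99\alpha}\le2T^2. \tag{B.6}$$

Call a retained draw *good* if $\theta\in G$ and $\|Y-v\|^2\le200T^2d$. By (B.6), it fails to be good with probability at most $1/99+1/100$. Also by (B.6), $\mathbb E[1_{\rm good}\|Y-v\|^4\mid\text{retained}]\le400T^4d^2$.

Put $N=d^2\delta^{-2}$. Chebyshev's inequality shows that the following all hold, except with probability $2\delta$:

- at least $N$ draws are retained;
- at least $0.95N$ of the first $N$ are good;
- among these, $N^{-1}\sum_{\rm good}(Y_i-v)(Y_i-v)'$ is within $2T^2$ of its mean in Frobenius norm, and hence is at most $4T^2I_d$.

Lemma 3 now gives $\|X_0^*-v\|\le6T$. In the original units, this is $6T\tau\le C(\rho+\sigma\sqrt{\log(1/\alpha)})$. The total failure probability is at most $3\delta+\alpha/5\le\alpha$. ∎

### B.3 Proof of Corollary 1

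Take $\alpha=\varepsilon/(2K)$. The balls of mass below $\alpha$ have total mass at most $\varepsilon/2$. For each other ball, Theorem 1 shows that the probability that $\theta_0$ lies in it and the error bound fails is at most $\alpha$. A union bound gives the first claim.

For the second claim, take $\rho=0$. With probability at least $1-2\varepsilon$, both pseudo-points are within $\Delta/5$ of their own means. ∎

## Appendix C. Proofs of the vertex hunting theorems

### C.1 Proof of Theorem 2

Let $\mu$ be the empirical distribution of $r_1,\dots,r_n$. By (2), $\mu(B(v_k,\rho))\ge\alpha$ for each $k$. By Theorem 1 and (5), Step 1 uses at most $n^{1/3}$ draws if $C_0$ is large.

Couple the algorithm with an ideal version that receives fresh noise whenever an index repeats. The ideal version sees iid draws from $\mu*N(0,\sigma^2I_d)$. The two versions agree unless an index repeats, which has probability at most $n^{-1/3}/2$.

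Put $\beta_1=C(\rho+\sigma\sqrt{\log(n/m)})$. By Theorem 1, each ideal run ends within $\beta_1$ of a given $v_k$ with probability at least $\alpha(1-\alpha)\ge\alpha/2$. So every vertex is within $\beta_1$ of some output, except with probability $Kn^{-2}\le1/n$.

For a set $I$ of $m$ indices, Gaussian concentration gives
$$\mathbb P\Big(\Big\|\frac1m\sum_{i\in I}\epsilon_i\Big\|>\sigma\frac{\sqrt d+t}{\sqrt m}\Big)\le e^{-t^2/2}.$$
Take $t^2=2m\log(en/m)+2\log n$, and note that (5) implies $m\ge\max\{d,\log n\}$. Except with probability $1/n$, all these averages have norm at most $\beta_2=C\sigma\sqrt{\log(n/m)}$.

The polytope $\mathcal P$ is the convex hull of the averages of $m$ observations. So every point of $\mathcal P$, and in particular of $\mathcal Y$, is within $\beta_2$ of $\mathcal S$. By (2), $\mathrm{Dist}(v_k,\mathcal P)\le\rho+\beta_2$. Projection onto $\mathcal P$ is $1$-Lipschitz, so some $y\in\mathcal Y$ satisfies $\|y-v_k\|\le\beta_1+\rho+\beta_2\le\beta$.

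The total failure probability is at most $n^{-1/3}/2+2/n\le n^{-1/3}$. Each projection is a convex quadratic program, so the running time is polynomial. ∎

### C.2 Proof of Theorem 3

Assume the conclusion of Theorem 2, and choose $y_k\in\mathcal Y$ with $\|y_k-v_k\|\le\beta$. Note that $\kappa\ge1$.

First, each $y_k$ is exposed. By (6), there is a unit vector $u_k$ with $u_k'(v_k-v_l)\ge\omega$ for all $l\ne k$. For $x=\sum_l\pi(l)v_l\in\mathcal S$,
$$u_k'(v_k-x)\ge(1-\pi(k))\,\omega\ge\|v_k-x\|/\kappa .$$
If $y\in\mathcal Y$ and $\|y-y_k\|>8\kappa\beta$, the point $x\in\mathcal S$ nearest to $y$ has $\|x-v_k\|>6\kappa\beta$. Hence $u_k'(y_k-y)>4\beta$. This inequality extends to the convex hull of all such $y$.

Second, each exposed point is within $9\kappa\beta$ of a vertex. Indeed, if $y$ is farther than $9\kappa\beta$ from all vertices, it is farther than $8\kappa\beta$ from all $y_k$. But $y$ is within $2\beta$ of $\mathrm{conv}(y_1,\dots,y_K)$, so it is not exposed.

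The exposed points thus form $K$ nonempty groups, each of diameter at most $18\kappa\beta$. Different groups are at least $\omega-18\kappa\beta>18\kappa\beta$ apart. Step 3 therefore selects exactly one point from each group. It solves one convex quadratic program for each point of $\mathcal Y$. ∎

### C.3 Proof of Theorem 4

Let $M$ be the largest integer with $22^{-M}\ge64m/n$. For large $n$, $M\ge(c_0/4)\log n$. Put
$$h=\min\Big\{\frac\omega2,\ \frac{\sigma\sqrt M}{20}\,n^{-1/M}\Big\},\qquad R=\frac{\kappa\omega}2,\qquad x=\frac{\kappa h}4 .$$
Since $n^{-1/M}\ge e^{-4/c_0}$, it suffices to prove the lower bound $x$.

**Two distributions on a line.** Let $\lambda_0$ be uniform on the nodes $t_j=h(1+j/M)$, $0\le j\le M$. Let $\ell_j$ be the Lagrange basis polynomials of these nodes. Then
$$|\ell_j(0)|\le\frac{(2M)^M}{j!\,(M-j)!}\le(4e)^M\le\frac{22^M}{M+1}.$$
Form $\lambda_1$ from $\lambda_0$ by adding mass $22^{-M}$ at $0$ and subtracting $22^{-M}\ell_j(0)$ at each $t_j$. This is a probability distribution, and its first $M$ moments agree with those of $\lambda_0$.

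Use the Hermite expansion $\varphi(y-t)=\varphi(y)\sum_rt^r\mathrm{He}_r(y)/r!$, together with $\mathbb E|\mathrm{He}_r(\zeta)|\le\sqrt{r!}$ and $r!\ge(M/e)^r$ for $r>M$. This gives
$$\mathrm{TV}\big(\lambda_0*N(0,\sigma^2),\ \lambda_1*N(0,\sigma^2)\big)\le\frac12\sum_{r>M}\frac{(2h/\sigma)^r}{\sqrt{r!}}\le\frac{0.02}n. \tag{C.1}$$

**Two simplices.** With $e_j$ the standard basis vectors, set
$$v_1^\pm=\pm xe_1+\omega e_2,\qquad v_2=-Re_1,\qquad v_3=Re_1,\qquad v_k=Re_{k-1}\quad(4\le k\le K).$$
Since $R\ge2\omega$ and $x\le R/4$, both simplices satisfy (6).

At first coordinate $\mp x$, the triangle with vertices $v_1^\pm,v_2,v_3$ has height $\omega(R-x)/(R+x)\ge\omega-h$. So both simplices contain the points $v_1^+-te_2$ and $v_1^--te_2$ for all $t\in[h,2h]$.

Let $\mu^\pm$ be the equal mixture of two laws: that of $v_1^\pm-te_2$ with $t\sim\lambda_1$, and that of $v_1^\mp-te_2$ with $t\sim\lambda_0$. Under hypothesis $\pm$, put $m$ points at each of $v_2,\dots,v_K$, and draw the remaining points iid from $\mu^\pm$. There are at least $n/2$ remaining points. The number of them at $v_1^\pm$ is binomial with mean at least $16m$. By Chebyshev's inequality, (2) fails with probability at most $0.08$.

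By (C.1), the two laws of the data are within $0.02$ in total variation. The point $v_1^+$ is at least $2x$ from every vertex of the other simplex, so no output has error below $x$ under both hypotheses. Under one of them, the error is therefore at least $x$ with probability at least $0.49$. After discarding the configurations that violate (2), some admissible configuration has error at least $x$ with probability at least $0.41$. ∎
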